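# Lipschitz Certificates with Subexponential Loss for Layered Networks of Averaged Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Pesquet bounded the Lipschitz constant of an $m$-layer network in terms of its weight operators and the averagedness constants of its activations. Their bound, like the semidefinite bounds that followed it, can exceed the best constant $\kappa_m$ obtainable from these data by a factor exponential in $m$. Under the same hypotheses, we construct Lipschitz constants $(\theta_{m,k})_{1\le k\le m}$ which start at their bound, end at $\kappa_m$, and are within a factor $(k+1)^{(m-1)/k}$ of $\kappa_m$ in arbitrary Hilbert spaces. They yield a deterministic polynomial-time certificate which exceeds $\kappa_m$ by a factor of at most $\exp(O(m(\log\log m)^2/\log m))$. Under the exponential time hypothesis, no polynomial-time method achieves $\exp(m/(\log m)^{1+\delta})$ for any $\delta>0$. On explicit ReLU networks of width two, the new certificate is exponentially smaller than every LipSDP bound.

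## 1. Introduction

Small changes in the input of a neural network can cause large changes in its output [20]. A Lipschitz constant limits this effect, and the guarantee it provides is only as good as the constant is tight. Depth is the main difficulty: a fixed overestimation at each layer becomes an exponential overestimation for the network. We study this issue in the model of Combettes and Pesquet [5]. An operator on a Hilbert space is called $\alpha$-averaged if it has the form $(1-\alpha)\mathrm{Id}+\alpha Q$ with $Q$ nonexpansive, and firmly nonexpansive if it is $1/2$-averaged. As shown in [5], averaged operators cover the usual scalar activations, as well as nonseparable ones such as sorting and squashing.

**Model 1.1.** The spaces $\mathcal H_0,\dots,\mathcal H_m$ are nonzero real Hilbert spaces. For $1\le i\le m$, the operator $W_i\colon\mathcal H_{i-1}\to\mathcal H_i$ is linear and bounded, $b_i\in\mathcal H_i$, $\alpha_i\in[0,1]$, and $R_i\colon\mathcal H_i\to\mathcal H_i$ is $\alpha_i$-averaged. The network is $T=T_m\circ\cdots\circ T_1$, where $T_ix=R_i(W_ix+b_i)$.

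Set $\alpha_0=1$ and, for $0\le j<i\le m$,
$$G_{i,j}=\Big(\prod_{j<q<i}(1-\alpha_q)\Big)W_i\cdots W_{j+1}.$$
The main theorem of [5], Theorem 4.2 there, states that
$$\theta_m=\sum_{l=0}^{m-1}\ \sum_{0=j_0<j_1<\cdots<j_{l+1}=m}\ \prod_{t=0}^{l}\alpha_{j_t}\|G_{j_{t+1},j_t}\|\tag{1.1}$$
is a Lipschitz constant of $T$. Related expansions appear in [8, 16].

The reference method among those running in polynomial time is now the semidefinite program LipSDP [9, 15]. The recent methods of [4, 19, 22] construct feasible points of this program, so they lower its cost but not its value. For separable activations, exact computation is NP-hard [17], and constant-factor guarantees are available for two layers [21].

Our benchmark is the smallest number $\kappa_m$ which is a Lipschitz constant of $T$ for every admissible choice of biases and activations. No theorem with the hypotheses and data of (1.1) can give less. We ask how closely $\kappa_m$ can be approached, and we obtain the following results.

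- We extend (1.1) to a family of Lipschitz constants satisfying $\theta_{m,1}=\theta_m$, $\theta_{m,m}=\kappa_m$, and
$$\kappa_m\le\theta_{m,k}\le\min\big\{\theta_m,\ (k+1)^{\lfloor (m-1)/k\rfloor}\kappa_m\big\}.$$
- We derive a polynomial-time certificate whose ratio to $\kappa_m$ is at most $\exp(m/(\log m)^{1-o(1)})$, uniformly in the widths, weights, and averagedness constants.
- We prove that this power of $\log m$ is optimal under the exponential time hypothesis.
- We show that (1.1) and LipSDP can both exceed $\kappa_m$ by a factor of at least $(9/8)^{m/6}$. This holds even for ReLU networks, with LipSDP allowed one multiplier per neuron.

Section 2 illustrates the results on a small network. Section 3 collects the tools and describes $\kappa_m$. The main results are in Section 4, and Section 5 treats firmly nonexpansive activations. Proofs are given in the appendices.

## 2. Preview of the main results on a three-layer network

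Let $m=3$, let the spaces be Euclidean, and let $\alpha_1=\alpha_2=1/2$, as for ReLU layers. With $e$ and $f$ ranging over unit vectors, our constants are
$$\begin{aligned}
\theta_{3,1}&=\tfrac14\big(\|W_3W_2W_1\|+\|W_3W_2\|\|W_1\|+\|W_3\|\|W_2W_1\|+\|W_3\|\|W_2\|\|W_1\|\big),\\
\theta_{3,2}&=\tfrac12\big(\max_e\|W_1^\top e\|\,\|W_3W_2e\|+\|W_3\|\max_e\|W_1^\top e\|\,\|W_2e\|\big),\\
\theta_{3,3}&=\max_{e,f}\|W_1^\top e\|\,|\langle W_2e,f\rangle|\,\|W_3f\|.
\end{aligned}$$
The first is (1.1) and the last is $\kappa_3$.

**Example 2.1.** Take
$$W_1=\begin{bmatrix}1\\1\end{bmatrix},\qquad W_2=\begin{bmatrix}2&-1-\sqrt3\\ \sqrt3-1&2\end{bmatrix},\qquad W_3=\begin{bmatrix}1&1\end{bmatrix}.$$
The product of the norms is $2+2\sqrt7\approx7.29$, and $\theta_3=3+\sqrt7/2\approx4.32$. Every LipSDP bound is at least $9\sqrt2/4\approx3.18$, whereas $\theta_{3,3}=\kappa_3=3$.

Repeating this network turns these gaps into exponential ones (Proposition 5.1). Computing $\kappa_m$ for a deep network is NP-hard, however, and this is why the intermediate constants $\theta_{m,k}$ are needed.

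## 3. Worst-case averaged activation operators

### 3.1. Tools and notation

**Notation 3.1.** Let $\mathcal Q$ be the set of families $Q=(Q_q)_{1\le q\le m-1}$ of linear operators $Q_q\colon\mathcal H_q\to\mathcal H_q$ of norm at most 1. For $Q\in\mathcal Q$ and $0\le j<i\le m$, set
$$\Lambda_q=(1-\alpha_q)\mathrm{Id}+\alpha_qQ_q,\qquad \Phi_{i,j}(Q)=W_i\Lambda_{i-1}W_{i-1}\cdots\Lambda_{j+1}W_{j+1}.$$
Thus $\Phi_{i,j}(Q)$ depends only on $(Q_q)_{j<q<i}$, and $\Phi_{i,j}(0)=G_{i,j}$. Finally,
$$\kappa_0=1,\qquad\kappa_i=\sup_{Q\in\mathcal Q}\|\Phi_{i,0}(Q)\|\quad(1\le i\le m).$$

In statements about computation, the spaces are Euclidean, the $W_i$ and $\alpha_i$ are rational, and $\ell$ denotes their total encoding length. Algorithms are deterministic and time is measured in bit operations. A *certificate with loss $f(m)$* is an algorithm which returns a number in $[\kappa_m,f(m)\kappa_m]$ whenever $m$ is large enough.

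The exponential time hypothesis (ETH) implies that 3-SAT instances with $n$ clauses cannot be decided in time $2^{o(n)}$ [11]. We also use three published results.

- **(F1)** [10, Theorem 1.2 and Corollary 1.6]. Whether $p$ integer polynomials of degree at most 2 in $n$ variables have a common real zero can be decided with $(2n)^{O(p)}$ arithmetic operations, on integers whose length is at most $(2n)^{O(p)}$ times that of the data.
- **(F2)** The quasilinear PCP theorem [7], followed by the linear-size reductions of [14], gives a constant $\gamma\in(0,1)$ and a polynomial-time map with the following property. It sends a 3-SAT instance with $n$ clauses to an integer $K\ge1$ and a multigraph with at most $n(\log n)^{O(1)}$ vertices and edges. The maximum cut is at least $K$ if the instance is satisfiable, and at most $(1-\gamma)K$ otherwise.
- **(F3)** [18]. There is a polynomial-time, linear-size reduction from 3-SAT to 1-in-3-SAT, in which each clause must contain exactly one true literal.

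### 3.2. The optimal constant

The next statement identifies $\kappa_m$ with the benchmark of the introduction. It adapts the standard reduction to rank-one perturbations from robust control [13].

**Proposition 3.2.** *Fix the weights and averagedness constants in Model 1.1.*

1. *$\kappa_m$ is the smallest number which is a Lipschitz constant of $T$ for all admissible $(b_i)$ and $(R_i)$.*
2. *If $\alpha_1=\cdots=\alpha_{m-1}=1/2$, then*
$$\kappa_m=\sup\Big\{\prod_{i=1}^m|\langle W_ie_{i-1},e_i\rangle|\ :\ e_i\in\mathcal H_i,\ \|e_i\|=1\ \ (0\le i\le m)\Big\}.\tag{3.1}$$

## 4. Lipschitz constants for deep layered networks

### 4.1. General results

Formula (1.1) comes from expanding every activation into its two parts and splitting each resulting product at every occurrence of a nonexpansive part. We group the layers into blocks and split only at the *first* occurrence in each block. This leaves far fewer terms, and each of them is still at most $\kappa_m$.

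**Notation 4.1.** Let $1\le k\le m$. The *blocks* are the sets $\{0,\dots,k-1\}$, $\{k,\dots,2k-1\}$, and so on. We write $\bar\jmath$ for the last index of the block containing $j$. For $0\le j<i\le m$,
$$\omega_{i,j}=\sup\big\{\|\Phi_{i,j}(Q)\|\ :\ Q\in\mathcal Q,\ Q_q=0\text{ whenever }\bar\jmath<q<i\big\}.$$
Let $\mathcal J_k$ be the family of subsets of $\{0,\dots,m-1\}$ which contain $0$ and have at most one element in each block. The elements of $J\in\mathcal J_k$ are written $0=j_0<\cdots<j_l$, and we put $j_{l+1}=m$.

However long the segment from $j$ to $i$ is, the supremum $\omega_{i,j}$ involves at most $k-1$ unknown operators.

**Theorem 4.2.** *In Model 1.1, let $1\le k\le m$ and define*
$$\theta_{m,k}=\sum_{J\in\mathcal J_k}\ \prod_{t=0}^{l}\alpha_{j_t}\,\omega_{j_{t+1},j_t}.\tag{4.1}$$

1. *$\theta_{m,k}$ is a Lipschitz constant of $T$, and*
$$\kappa_m\le\theta_{m,k}\le(k+1)^{\lfloor(m-1)/k\rfloor}\kappa_m.$$
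2. *$\kappa_m=\theta_{m,m}\le\theta_{m,k}\le\theta_{m,1}=\theta_m$.*
3. *Set $\tau_0=1$ and $\tau_i=\sum_{j:\,\bar\jmath<i}\alpha_j\tau_j\omega_{i,j}$ for $1\le i<m$. Then $\theta_{m,k}=\sum_{j=0}^{m-1}\alpha_j\tau_j\omega_{m,j}$.*

The overestimation per layer is thus at most $(k+1)^{1/k}$, which tends to 1. For $k=1$, the recursion in item 3 is that of [5, Proposition 4.3].

### 4.2. Polynomial-time certificates

**Theorem 4.3.** *Let $1\le k\le m$ and let $1/\varepsilon$ be a positive integer. A rational number $\vartheta$ such that*
$$\theta_{m,k}\le\vartheta\le(1+\varepsilon)^{\lceil m/k\rceil}\theta_{m,k}$$
*can be computed in time $(2k/\varepsilon)^{O(k)}\ell^{O(1)}$. The implied constants are absolute.*

It matters that the exponent of $\ell$ does not depend on $k$. A direct use of algorithms for few quadratic equations [2, 10] would put $k$ in the exponent of the width, and $k$ could then not grow with the depth.

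**Corollary 4.4.** *There is a polynomial-time certificate with loss*
$$\exp\Big(O\Big(\frac{m(\log\log m)^2}{\log m}\Big)\Big).$$

Returning the minimum of this certificate and any other valid bound preserves the guarantee. The next result shows that little further progress is possible.

**Theorem 4.5.** *Assume ETH and let $\delta>0$. There is no polynomial-time certificate with loss $\exp(m/(\log m)^{1+\delta})$.*

**Remark 4.6.** Under ETH, the best loss achievable in polynomial time for Model 1.1 is therefore $\exp(m/(\log m)^{1\pm o(1)})$. Loss is measured against $\kappa_m$. Additional information on the activations can lead to constants below $\kappa_m$, as separability does in [5, Theorem 5.2].

## 5. Networks using firmly nonexpansive activation operators

In this section all the averagedness constants equal $1/2$.

### 5.1. Comparison with semidefinite certificates

A *LipSDP bound* [9, 15] is a number $L\ge0$ for which there exist nonnegative diagonal matrices $\Delta_1,\dots,\Delta_{m-1}$ such that, for all vectors $y_0,\dots,y_{m-1}$,
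$$\|W_my_{m-1}\|^2+2\sum_{i=1}^{m-1}\langle\Delta_iy_i,\,W_iy_{i-1}-y_i\rangle\le L^2\|y_0\|^2.\tag{5.1}$$
If each $\Delta_i$ is a multiple of the identity, then $L$ is valid for all firmly nonexpansive activations, and hence $L\ge\kappa_m$. General diagonal matrices are valid for separable activations such as ReLU. The following lower bound covers both cases.

**Proposition 5.1.** *Let $m=3t$ and repeat the weights of Example 2.1 $t$ times. Then $\kappa_m=3^t$, $\theta_m=(3+\sqrt7/2)^t$, and every LipSDP bound satisfies*
$$L\ge(9\sqrt2/4)^t=(9/8)^{m/6}\kappa_m.$$

On these networks, the constant $\theta_{m,k}$ used in Corollary 4.4 is smaller than every LipSDP bound by a factor of at least $(9/8)^{m/6-o(m)}$. The same comparison therefore holds with the bounds of [4, 19, 22].

### 5.2. Limits on certification

The proof of Theorem 4.5 uses small averagedness constants. A slightly weaker obstruction persists when they all equal $1/2$.

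**Theorem 5.2.** *Consider polynomial-time certificates for networks with $\alpha_1=\cdots=\alpha_m=1/2$.*

1. *Unless $\mathrm P=\mathrm{NP}$, none has loss $\exp(m^{1-\delta})$ for any $\delta>0$.*
2. *Under ETH, none has loss $\exp(m/(\log m)^6)$.*

## 6. Conclusion

The constant of Combettes and Pesquet is the first member of a family which reaches the optimal constant of their model. This family removes, in polynomial time, the exponential loss in the depth from which both their bound and LipSDP suffer. Under ETH, the resulting rate is optimal up to a factor $(\log m)^{o(1)}$ in the exponent. The constants in Theorem 4.3 are large, and we make no claim of practical efficiency. For firmly nonexpansive activations, our results place the optimal power of $\log m$ between 1 and 6 under ETH and leave its value open.

## Appendix A. Technical lemmas

**Lemma A.1.** *Let $0=j_0<\cdots<j_{l+1}=i\le m$ and $Q\in\mathcal Q$. Then*
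$$\prod_{t=0}^l\alpha_{j_t}\|\Phi_{j_{t+1},j_t}(Q)\|\le\kappa_i.$$
*In particular,*
$$\alpha_j\kappa_j\|\Phi_{i,j}(Q)\|\le\kappa_i\qquad(0\le j<i).\tag{A.1}$$

*Proof.* Take unit vectors $u_t\in\mathcal H_{j_t}$ and set $v_t=\Phi_{j_{t+1},j_t}(Q)u_t$. We may assume that no $v_t$ vanishes. Given signs $s_1,\dots,s_l$, define $Q^s\in\mathcal Q$ by replacing $Q_{j_t}$ with
$$x\mapsto s_t\langle x,v_{t-1}\rangle u_t/\|v_{t-1}\|\qquad(1\le t\le l).$$
This does not alter the operators $\Phi_{j_{t+1},j_t}(Q)$. The vector $\Phi_{i,0}(Q^s)u_0$ is affine in each $s_t$ and has norm at most $\kappa_i$. The average of $s_1\cdots s_l\,\Phi_{i,0}(Q^s)u_0$ over all signs equals
$$\alpha_{j_1}\cdots\alpha_{j_l}\|v_0\|\cdots\|v_{l-1}\|\,v_l.$$
Hence $\prod_t\alpha_{j_t}\|v_t\|\le\kappa_i$, and we take the supremum over the $u_t$.

For (A.1) with $j\ge1$, take $l=1$, $j_1=j$, and then the supremum over $(Q_q)_{q<j}$. The case $j=0$ is the definition of $\kappa_i$. ∎

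**Lemma A.2.** *Given $w_j\in\mathcal H_j$ for $0\le j<m$, set $x_1=W_1w_0$ and $x_{i+1}=W_{i+1}((1-\alpha_i)x_i+\alpha_iw_i)$, that is,*
$$x_i=\sum_{j<i}\alpha_jG_{i,j}w_j.\tag{A.2}$$
*Let $\eta\ge0$. If $\|w_0\|\le1+\eta$ and $\|w_i\|\le\|x_i\|+\eta\kappa_i$ for $1\le i<m$, then $\|x_m\|\le(1+m\eta)\kappa_m$.*

*Proof.* Every vector of norm at most $\|x_i\|$ is the image of $x_i$ under a linear operator of norm at most 1. We can therefore write $w_i=Q_ix_i+r_i$ with $Q\in\mathcal Q$ and $\|r_i\|\le\eta\kappa_i$. Then
$$x_m=\Phi_{m,0}(Q)w_0+\sum_{i=1}^{m-1}\alpha_i\Phi_{m,i}(Q)r_i.$$
By (A.1), each term of the sum has norm at most $\eta\kappa_m$. ∎

The next lemma allows us to apply (F1) in a dimension independent of the widths. Its proof uses rounding by random signs, as in [12], and a search in leading eigenspaces, as in [1]. The idea that a well-spread semidefinite solution leads to a solution of a quadratic system appears in [3].

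**Lemma A.3.** *Let $A_1,\dots,A_p$ be rational symmetric $n\times n$ matrices of norm at most 1 and total encoding length $\ell$, with $A_p=\mathrm{Id}$. Set $q(x)=(\langle A_ix,x\rangle)_{1\le i\le p}$, and let $1/\delta$ be a positive integer. In time $(2p/\delta)^{O(p)}\ell^{O(1)}$ one can list a finite set $\mathcal S\subset\mathbb Q^p$ such that, in the norm $\|\cdot\|_\infty$:*

*(a) every $q(x)$ with $\|x\|\le1$ is within $\delta$ of a point of $\mathcal S$;*

*(b) every point of $\mathcal S$ is within $\delta$ of some $q(x)$ with $x\in\mathbb R^n$.*

*Proof.* Set
$$r=64p/\delta^2,\qquad N=66p/\delta^3,\qquad \rho=p/N=\delta^3/66,\qquad\mathbb G=[-2,2]^p\cap N^{-1}\mathbb Z^p.$$
Rounding a point of $[-2,2]^p$ to a nearest point of $\mathbb G$ moves it by at most $\rho/2$ in $\|\cdot\|_1$. Write $L(\nu)=\sum_i\nu_iA_i$. For a symmetric matrix $L$, let $\mu_a(L)$ be the positive part of its $a$th largest eigenvalue, with $\mu_a(L)=0$ if $a>n$. Define
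$$h(L)=\frac2r\sum_{a=1}^r\mu_a(L),\qquad D=\Big\{(\operatorname{tr}A_iC)_{1\le i\le p}\ :\ 0\preceq C\preceq\tfrac2r\mathrm{Id},\ \operatorname{tr}C\le2\Big\}.$$
The function $h$ is 2-Lipschitzian for the operator norm. The set $D\subset[-2,2]^p$ is compact and convex, and it contains 0. Computing $\operatorname{tr}(L(\nu)C)$ in an eigenbasis of $L(\nu)$ shows that its support function is $\nu\mapsto h(L(\nu))$.

*Construction.* For each $\lambda\in\mathbb G$, compute a rational orthogonal matrix $U_\lambda$ and a rational symmetric matrix $L_\lambda$, diagonalized by $U_\lambda$, such that $\|L_\lambda-L(\lambda)\|\le\rho/2$.

This takes polynomial time by Jacobi's method with rational rotations (see also [6]). Indeed, an exact Jacobi step multiplies the off-diagonal Frobenius norm by at most $1-n^{-2}$. It thus suffices to perform $O(n^2\log(nN))$ steps, rounding the tangent of each half-angle to $O(\log(nN))$ bits, and to discard the remaining off-diagonal part.

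Note that $\|L_\lambda-L(\nu)\|\le\rho$ whenever $\lambda$ is a rounding of $\nu$. Let $V_\lambda$ be spanned by the columns of $U_\lambda$ associated with the $\min\{r,n\}$ largest eigenvalues of $L_\lambda$. Set $\mathcal S=\mathbb Y+\mathbb D$, where
$$\begin{aligned}
\mathbb Y&=\{y\in\mathbb G:\ \|q(z)-y\|_\infty\le\rho\text{ for some }\lambda\in\mathbb G\text{ and some }z\in V_\lambda\text{ with }\|z\|\le1\},\\
\mathbb D&=\{d\in\mathbb G:\ \langle\lambda,d\rangle\le h(L_\lambda)+2\rho\text{ for every }\lambda\in\mathbb G\}.
\end{aligned}$$
For fixed $(y,\lambda)$, the condition in $\mathbb Y$ consists of $2p+1$ quadratic inequalities in at most $r$ variables. After adding squared slack variables, it is decided by (F1). Since $|\mathbb G|=(4N+1)^p$, the running time is as stated.

*Proof of (a).* Let $\|x\|\le1$ and $\gamma=\delta^2/8$. Let $(z,d)$ minimize the coercive function
$$\tfrac12\|q(z)+d-q(x)\|_2^2+\gamma\|z\|^2$$
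on $\mathbb R^n\times D$, and set $\nu=q(x)-q(z)-d$. Comparison with $(x,0)$ gives $\|z\|\le1$ and $\|\nu\|_2\le\delta/2$. The optimality conditions in $z$ and in $d$ are
$$L(\nu)z=\gamma z,\qquad\langle\nu,d\rangle=h(L(\nu)).$$
Moreover, $d_p=\|x\|^2-\|z\|^2-\nu_p\le3/2$. Put $\mu=\mu_r(L(\nu))$. Since $A_p=\mathrm{Id}$ and $d\in D$,
$$h(L(\nu))-2\mu=h(L(\nu)-\mu\,\mathrm{Id})\ge\langle\nu,d\rangle-\mu d_p\ge h(L(\nu))-\tfrac32\mu.$$
Hence $\mu=0$.

Let $\lambda$ be a rounding of $\nu$. By Weyl's inequality, the eigenvalues of $L_\lambda$ on $V_\lambda^\perp$ are at most $\rho$. Also $\|(L_\lambda-\gamma\,\mathrm{Id})z\|\le\rho$. The projection $z'$ of $z$ onto $V_\lambda$ therefore satisfies
$$\|z-z'\|\le\frac{\rho}{\gamma-\rho}\le\frac{16\rho}{\delta^2},\qquad\|q(z)-q(z')\|_\infty\le\frac{32\rho}{\delta^2}.$$
Let $y$ and $d'$ be roundings of $q(z')$ and $d$. Then $y\in\mathbb Y$. We also have $d'\in\mathbb D$ because, for every $\lambda'\in\mathbb G$,
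$$\langle\lambda',d'\rangle\le h(L(\lambda'))+\rho\le h(L_{\lambda'})+2\rho.$$
Finally, $\|y+d'-q(x)\|_\infty\le\rho+32\rho/\delta^2+\delta/2\le\delta$.

*Proof of (b).* Let $y\in\mathbb Y$, with associated vector $z$, and let $d\in\mathbb D$. If $\|\nu\|_2=1$ and $\lambda$ is a rounding of $\nu$, then
$$\langle\nu,d\rangle\le\langle\lambda,d\rangle+\rho\le h(L_\lambda)+3\rho\le h(L(\nu))+5\rho.$$
By separation, $d$ is within Euclidean distance $5\rho$ of a point $d^\circ=(\operatorname{tr}A_iC)_i$ of $D$.

Write $C=\sum_ac_ae_ae_a^\top$ in an orthonormal basis, and set $x=z+\sum_as_a\sqrt{c_a}\,e_a$, where the $s_a$ are independent uniform signs. Then $q_i(x)$ has mean $q_i(z)+d_i^\circ$ and variance
$$4\sum_ac_a\langle A_iz,e_a\rangle^2+2\sum_{a\ne b}c_ac_b\langle A_ie_a,e_b\rangle^2\le\frac8r+\frac8r.$$
Thus some choice of signs gives $\|q(x)-q(z)-d^\circ\|_2\le\sqrt{16p/r}=\delta/2$. For this choice, $\|q(x)-y-d\|_\infty\le\delta/2+6\rho\le\delta$. ∎

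**Lemma A.4.** *Let $1/\varepsilon$ be a positive integer. A rational number in $[\kappa_m,(1+\varepsilon)\kappa_m]$ can be computed in time $(2m/\varepsilon)^{O(m)}\ell^{O(1)}$.*

*Proof.* Set $c=4m$ and $a_0=1$. Suppose first that we know positive rationals $a_i\in[\kappa_i,c\kappa_i]$ for $1\le i\le m$. Put
$$b=c^2m,\qquad\eta=\frac{\varepsilon}{4m},\qquad\delta=\frac{\eta^2}{2mbc^2}.$$
For $u=(u_0,\dots,u_{m-1})\in\mathcal H_0\oplus\cdots\oplus\mathcal H_{m-1}$, define
$$M_iu=\frac1{a_i}\sum_{j<i}\alpha_ja_jG_{i,j}u_j.$$
By (A.1), each block of $M_i$ has norm at most $c$, so $\|M_i\|^2\le b$. Under the substitution $w_j=\sqrt m\,a_ju_j$, formula (A.2) reads $x_i=\sqrt m\,a_iM_iu$.

Apply Lemma A.3 to the $m+2$ forms
$$q_0(u)=\|u_0\|^2,\qquad q_i(u)=\frac{\|u_i\|^2-\|M_iu\|^2}{b}\quad(1\le i<m),$$
$$q_m(u)=\frac{\|M_mu\|^2}{b},\qquad q_{m+1}(u)=\|u\|^2,$$
whose matrices have norm at most 1. Define $\vartheta\ge0$ by
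$$\vartheta^2=mba_m^2\,\max\big\{s_m+\delta\ :\ s\in\mathcal S,\ s_0\le1/m+\delta,\ s_i\le\delta\ \ (1\le i<m)\big\}.$$

Take $Q\in\mathcal Q$, a unit vector $w_0$, and recursively $w_i=Q_ix_i$. Then $x_i=\Phi_{i,0}(Q)w_0$ and $\|w_i\|\le\|x_i\|\le a_i$. Hence $\|u\|\le1$, $q_0(u)=1/m$, and $q_i(u)\le0$ for $1\le i<m$. By Lemma A.3(a), the maximum is taken over a nonempty set and $\vartheta^2\ge\|x_m\|^2$. Thus $\vartheta\ge\kappa_m$.

Conversely, let $s$ attain the maximum, and let $u$ be given by Lemma A.3(b). The corresponding vectors satisfy
$$\|w_0\|^2\le1+2m\delta\le1+\eta^2,\qquad\|w_i\|^2-\|x_i\|^2\le2\delta mba_i^2\le\eta^2\kappa_i^2,$$
and $\vartheta^2\le\|x_m\|^2+\eta^2\kappa_m^2$. Lemma A.2 gives
$$\vartheta\le(1+(m+1)\eta)\kappa_m\le(1+\varepsilon/2)\kappa_m.$$
We round $\vartheta$ upward to $O(\log(2/\varepsilon))$ significant bits.

It remains to obtain the $a_i$. We run the above procedure on the first $i$ layers for $i=1,\dots,m$ in turn, with $\varepsilon=1$ except in the last run. Before run $i$, we know $a_j\in[\kappa_j,2\kappa_j]$ for $j<i$. By (A.2) and (A.1),
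$$\kappa_i\le\sum_{j<i}\alpha_ja_j\|G_{i,j}\|\le2i\kappa_i.$$
If this sum vanishes, which can be tested exactly, then $\kappa_i=0$ and so $\kappa_m=0$. Otherwise, an upper approximation of the sum within a factor 2 lies in $[\kappa_i,4i\kappa_i]$, as run $i$ requires. The output of that run then replaces this provisional value of $a_i$.

These numbers have polynomial length. Indeed, $\kappa_i\le\prod_{j\le i}\|W_j\|$. If $\kappa_i\ne0$, then some term of the sum (1.1) defining $\theta_i$ is nonzero, hence at least $2^{-\ell^{O(1)}}$, and Lemma A.1 bounds $\kappa_i$ from below by that term. ∎

**Lemma A.5.** *Let $S_0,\dots,S_p$ be symmetric $n\times n$ matrices of norm at most 1, with $S_0=S_p=0$. Set $P_i=\mathrm{Id}+S_i/2$ and, for $1\le i\le p$,*
$$N_i=\Big(\frac{P_{i-1}+P_i}2\Big)^{-1/2},\qquad B_i=P_{i-1}^{1/2}N_i,\qquad C_i=P_i^{1/2}N_i.$$
*Consider the weights $W_1=B_1^\top$, $W_i=B_i^\top C_{i-1}$ for $2\le i\le p$, and $W_{p+1}=C_p$, with averagedness constants $1/2$. These weights have norm at most 2, and:*

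*(a) if a unit vector $x$ satisfies $\langle S_ix,x\rangle=0$ for all $i$, then $\Phi_{p+1,0}(Q)x=x$ for some $Q\in\mathcal Q$;*

*(b) if $\max_i|\langle S_ix,x\rangle|\ge g>0$ for every unit vector $x$, then $\kappa_{p+1}\le\exp(-g^2/(392p^2))$.*

*Proof.* We have $B_i^\top B_i+C_i^\top C_i=2\,\mathrm{Id}$, which gives the bound on the weights.

(a) The vectors $e_i=N_i^{-1}x$ have norm 1, and $B_ie_i=P_{i-1}^{1/2}x$, $C_ie_i=P_i^{1/2}x$. With $\Lambda_i=e_ie_i^\top$, we obtain $\Phi_{p+1,0}(Q)x=\big(\prod_{i<p}\langle P_ix,x\rangle\big)x=x$.

(b) Take maximizing vectors in (3.1). Write $\|B_ie_i\|^2=1-t_i$ and $\|C_ie_i\|^2=1+t_i$, and let $\varphi_i$ be the angle between the lines spanned by $C_ie_i$ and $B_{i+1}e_{i+1}$. Then
$$\kappa_{p+1}^2=\prod_{i=1}^p(1-t_i^2)\prod_{i=1}^{p-1}\cos^2\varphi_i.$$
With $\tau=(1-\kappa_{p+1}^2)^{1/2}$, it follows that $|t_i|\le\tau$ and $\sin\varphi_i\le\tau$.

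Set $x_i=N_ie_i/\|N_ie_i\|$. Since $\frac12\mathrm{Id}\preceq P_i\preceq\frac32\mathrm{Id}$ and
$$t_i=\frac{\langle(P_i-P_{i-1})x_i,x_i\rangle}{\langle(P_i+P_{i-1})x_i,x_i\rangle},$$
we have $|\langle(S_i-S_{i-1})x_i,x_i\rangle|\le6\tau$.

Next, $P_i^{1/2}x_i$ is within $\sqrt{3/2}\,\tau$ of the line spanned by $P_i^{1/2}x_{i+1}$. Hence $x_i$ is within $\sqrt3\,\tau$ of the line spanned by $x_{i+1}$, and $x_ix_i^\top-x_{i+1}x_{i+1}^\top$ has trace norm at most $2\sqrt3\,\tau\le4\tau$. Replacing $x_i$ by $x_{i+1}$ therefore changes each of the forms by at most $4\tau$.

Starting from $S_0=0$, induction gives $|\langle S_ix_i,x_i\rangle|\le10i\tau$, and then $|\langle S_ix_1,x_1\rangle|\le14p\tau$ for every $i$. Thus $\tau\ge g/(14p)$, and we conclude with $\kappa_{p+1}\le e^{-\tau^2/2}$. ∎

## Appendix B. Proofs of main results

### B.1. Proof of Proposition 3.2

1. Write $R_i=(1-\alpha_i)\mathrm{Id}+\alpha_iF_i$ with $F_i$ nonexpansive, and run the network on two inputs $x\ne y$. Let $w_0=(x-y)/\|x-y\|$. Let $x_i$ be the difference of the two arguments of $R_i$, and $w_i$ the difference of their images under $F_i$, both divided by $\|x-y\|$. Lemma A.2 applies with $\eta=0$ and gives $\|x_m\|\le\kappa_m$. Since $R_m$ is nonexpansive, $\kappa_m$ is a Lipschitz constant of $T$.

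   Conversely, zero biases, $R_i=\Lambda_i$ for $i<m$, and $R_m=\mathrm{Id}$ give $T=\Phi_{m,0}(Q)$.

2. Orthogonal projectors onto lines are admissible choices of $\Lambda_i$, and the supremum over these choices is the right-hand side of (3.1).

   Now fix an input and all the operators $\Lambda_q$ but one, say $\Lambda_i$, whose argument is $x$. The point $\Lambda_ix$ lies in the ball with center $x/2$ and radius $\|x\|/2$, and the norm of the output is a convex function of that point. Its value is therefore at least as large at some point $y$ of the bounding sphere, where $\|y\|^2=\langle x,y\rangle$. If $y\ne0$, then $y$ is the projection of $x$ onto $\mathbb Ry$. If $y=0$, the output is zero and any projector does as well. We can thus replace the $\Lambda_i$ by projectors onto lines one at a time. ∎

### B.2. Proof of Theorem 4.2

1. Let $Q\in\mathcal Q$. Expanding each $\Lambda_q$ gives $\Phi_{m,0}(Q)=\sum_I\Psi_I$, where $I$ ranges over the subsets of $\{0,\dots,m-1\}$ containing 0. In $\Psi_I$, the operator $\Lambda_q$ is replaced by $\alpha_qQ_q$ if $q\in I$, and by $(1-\alpha_q)\mathrm{Id}$ otherwise.

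   Let $J(I)\in\mathcal J_k$ consist of the least element of $I$ in each block that $I$ meets. For $J\in\mathcal J_k$,
$$J(I)=J\quad\Longleftrightarrow\quad J\subset I\subset\bigcup_{j\in J}\{j,\dots,\bar\jmath\}.\tag{B.1}$$
Summing over these sets $I$ restores $\Lambda_q$ at the indices of the union which are not in $J$. Hence, if $Q^J$ is obtained from $Q$ by setting $Q_q=0$ outside the union,
$$\sum_{J(I)=J}\Psi_I=\Phi_{m,j_l}(Q^J)\,(\alpha_{j_l}Q_{j_l})\,\Phi_{j_l,j_{l-1}}(Q^J)\cdots(\alpha_{j_1}Q_{j_1})\,\Phi_{j_1,0}(Q^J).$$
Since $Q_q^J=0$ for $\bar\jmath_t<q<j_{t+1}$, this operator has norm at most $\prod_t\alpha_{j_t}\omega_{j_{t+1},j_t}$. Summing over $J$ gives $\kappa_m\le\theta_{m,k}$. By Proposition 3.2, $\theta_{m,k}$ is a Lipschitz constant of $T$.

   For fixed $J$, the suprema $\omega_{j_{t+1},j_t}$ involve disjoint sets of indices, so a single $Q$ can approach all of them at once. By Lemma A.1, every term of (4.1) is then at most $\kappa_m$. Besides the first block, $\lfloor(m-1)/k\rfloor$ blocks meet $\{0,\dots,m-1\}$, and each offers at most $k+1$ choices for $J$. This proves the upper bound.

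2. If $k=m$, the equality follows from item 1. If $k=1$, then $\bar\jmath=j$ and $\omega_{i,j}=\|G_{i,j}\|$, so (4.1) is (1.1).

   For general $k$, denote by $\pi_I$ the term of (1.1) indexed by $I$. In each $\omega_{j_{t+1},j_t}$, expand the operators $\Lambda_q$ with $q\le\bar\jmath_t$, and use the triangle inequality together with $\|Q_q\|\le1$. Multiplying the resulting bounds and using (B.1), we obtain
$$\prod_t\alpha_{j_t}\omega_{j_{t+1},j_t}\le\sum_{J(I)=J}\pi_I.$$
Summation over $J$ gives $\theta_{m,k}\le\theta_m$.

3. By induction, $\tau_i$ is the sum of $\prod_{t<l}\alpha_{j_t}\omega_{j_{t+1},j_t}$ over the sets $J\in\mathcal J_k$ with largest element $j_l=i$. It remains to group the terms of (4.1) according to $j_l$. ∎

### B.3. Proof of Theorem 4.3

Let $0\le j<i\le m$ and $h=\min\{\bar\jmath,i-1\}$. Then $\omega_{i,j}$ is the optimal constant of the network with weights $W_{j+1},\dots,W_h,G_{i,h}$ and averagedness constants $\alpha_{j+1},\dots,\alpha_h$. If $h=j$, the only weight is $G_{i,j}$.

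This network has at most $k$ layers and encoding length $\ell^{O(1)}$. Lemma A.4 approximates $\omega_{i,j}$ from above within a factor $1+\varepsilon$ in time $(2k/\varepsilon)^{O(k)}\ell^{O(1)}$. Insert these $O(m^2)$ approximations in the recursion of Theorem 4.2. Each term of (4.1) contains at most $\lceil m/k\rceil$ of them, which gives the stated accuracy. ∎

### B.4. Proof of Corollary 4.4

For $m\ge16$, take $\varepsilon=1$ and $k=\lceil\log m/\log\log m\rceil$. Then $(2k)^{O(k)}=m^{O(1)}$, so the running time in Theorem 4.3 is polynomial. By Theorem 4.2, the loss is at most
$$2(2k+2)^{(m-1)/k}=\exp\big(O(m(\log\log m)^2/\log m)\big).\qquad∎$$

### B.5. Proof of Theorem 4.5

Apply (F2) to an instance with $n$ clauses. After adding isolated vertices, the graph has vertex set $\{1,\dots,s\}$ and at most $s$ edges, where $n\le s\le n(\log n)^{O(1)}$. Let $\chi$ be its maximum cut.

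Let $e_0,\dots,e_s$ be the canonical basis of $\mathbb R^{s+1}$. Let $B\colon\mathbb R^{s+1}\to\mathbb R^s$ have a row $(e_i-e_j)^\top$ for each edge $\{i,j\}$, its other rows being zero. Then $\|B\|\le\sqrt{2s}$ and, by convexity,
$$\max_{v\in[-1,1]^s}\Big\|B\Big(e_0+\sum_{i=1}^sv_ie_i\Big)\Big\|=2\sqrt\chi.\tag{B.2}$$

Set $\eta=4^{-s}$. For $1\le i\le s$, let $\alpha_i=\eta^2$, and let $D_i$ be the diagonal matrix with entry $1/\eta$ in position 0, entry $\eta$ in position $i$, and 1 elsewhere. With $u$ the first canonical vector of $\mathbb R^s$, define
$$W_1=D_1e_0u^\top,\qquad W_i=D_iD_{i-1}^{-1}\quad(2\le i\le s),\qquad W_{s+1}=BD_s^{-1}.$$
Then $\Phi_{s+1,0}(Q)=BF_s\cdots F_1e_0u^\top$, where
$$F_i=D_i^{-1}\Lambda_iD_i=(1-\eta^2)\mathrm{Id}+(\eta D_i^{-1})\,Q_i\,(\eta D_i).$$
The matrices $\eta D_i^{-1}$ and $\eta D_i$ have norm 1, and they are within $\eta$ of $e_ie_i^\top$ and $e_0e_0^\top$, respectively. Therefore
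$$\|F_i-E_i\|\le3\eta,\qquad\text{where}\quad E_i=\mathrm{Id}+v_ie_ie_0^\top\quad\text{and}\quad v_i=\langle Q_ie_0,e_i\rangle.$$
As $Q$ varies, $v$ ranges over $[-1,1]^s$. Moreover, $E_s\cdots E_1e_0=e_0+\sum_iv_ie_i$, and all the $E_i$ and $F_i$ have norm at most 2. A telescoping sum and (B.2) give
$$|\kappa_{s+1}-2\sqrt\chi|\le3s\,2^{s-1}\sqrt{2s}\,\eta=o(1).$$

Now concatenate $t=2^{\lceil n/\log n\rceil}$ copies of this network, with averagedness constant 1 at the junctions. The depth is $m=t(s+1)$, and $\kappa_m=\kappa_{s+1}^t$. Indeed, the upper bound follows from submultiplicativity, and the lower bound from Lemma A.1 applied at the junctions. Consequently,
$$\kappa_m\ge\big(2\sqrt K-o(1)\big)^t\qquad\text{or}\qquad\kappa_m\le\big(2\sqrt{(1-\gamma)K}+o(1)\big)^t,$$
according to whether the instance is satisfiable or not. For large $n$, the ratio of these explicit thresholds is at least $e^{\gamma t/4}$.

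On the other hand, $\log m=\Omega(n/\log n)$, so $m/(\log m)^{1+\delta}=o(t)$. A certificate with the stated loss would thus decide the instance. Since the network is built in time $t\,n^{O(1)}=2^{o(n)}$, a polynomial-time certificate would contradict ETH. ∎

### B.6. Proof of Proposition 5.1 and Example 2.1

Set
$$H=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\text{so that}\qquad HW_2H=\begin{bmatrix}1&\sqrt3\\-\sqrt3&3\end{bmatrix}.$$
In (3.1), write $e_1=H(\cos\varphi,\sin\varphi)^\top$ and $e_2=H(\cos\psi,\sin\psi)^\top$. With $a=\cos\varphi\cos\psi$ and $d=\varphi-\psi$, we obtain $\kappa_3=2\max|f|$, where
$$f=a\big(\sqrt3\sin d+3\cos d-2a\big).$$
Replacing $e_1$ by $-e_1$ leaves $f$ unchanged, so we may assume that $a\ge0$. Then $f\le a(2\sqrt3-2a)\le3/2$. Since $2a\le1+\cos d$ and $\cos d-\sqrt3\sin d\le2$, we also have
$$-f\le3a(1-\cos d)\le\tfrac32(1-\cos^2d)\le\tfrac32.$$
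The value $f=3/2$ is attained at $(\varphi,\psi)=(\pi/6,0)$. Hence $\kappa_3=3$.

The four terms in the formula for $\theta_{3,1}$ in Section 2 are $2$, $4$, $4$, and $2+2\sqrt7$, so $\theta_3=3+\sqrt7/2$. Consecutive copies of the network are joined through a one-dimensional space. Both (3.1) and (1.1) therefore factorize, which gives $\kappa_m=\kappa_3^t$ and $\theta_m=\theta_3^t$.

For the LipSDP bound, set $\sigma=9\sqrt2/4$ and
$$Y_0=\begin{bmatrix}1&0\end{bmatrix},\qquad Y_1=\frac14\begin{bmatrix}3&\sqrt3\\3&-\sqrt3\end{bmatrix},\qquad Y_2=\frac38\begin{bmatrix}3-\sqrt3&3+\sqrt3\\3+\sqrt3&3-\sqrt3\end{bmatrix}.$$
Extend this sequence by $Y_{i+3}=\sigma Y_iH$. We have
$$W_1Y_0=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad W_2Y_1=\frac34\begin{bmatrix}1-\sqrt3&1+\sqrt3\\1+\sqrt3&1-\sqrt3\end{bmatrix},\qquad W_3Y_2=\frac94\begin{bmatrix}1&1\end{bmatrix}=Y_3.$$
Thus, for $i=1,2,3$, each row of $Y_i$ is orthogonal to the corresponding row of $W_iY_{i-1}-Y_i$. Since $H$ is orthogonal, the same holds for every $i$.

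Apply (5.1) to the first columns of the $Y_i$, then to their second columns, and add the two inequalities. The terms containing the diagonal matrices $\Delta_i$ vanish, and we are left with
$$\sigma^{2t}=\|W_mY_{m-1}\|_F^2\le L^2\|Y_0\|_F^2=L^2.$$
Finally, $\sigma/3=(9/8)^{1/2}$. ∎

### B.7. Proof of Theorem 5.2

Take a 1-in-3-SAT instance with $s$ variables and at most $s$ clauses, adding unused variables if necessary. For $x=(\xi_0,\dots,\xi_s)$, consider the forms $\xi_j^2-\xi_0^2$ for $1\le j\le s$ and, for each clause, the form
$$\tfrac14\,\xi_0(\xi_0\pm\xi_a\pm\xi_b\pm\xi_c),$$
where the indices and signs are those of its literals. Their matrices have norm at most 1. We append zero forms to obtain $S_1,\dots,S_p$ with $p=2s+1$ and $S_p=0$.

A satisfying assignment gives a common zero, with $\xi_0=1$ and $\xi_j=\pm1$. Conversely, suppose that all the forms have modulus at most $g=1/(40s)$ at a unit vector $x$, where we may take $\xi_0\ge0$. Then $1\le(s+1)\xi_0^2+sg$, so $\xi_0^2\ge1/(4s)$. Choose $\sigma_j\in\{-1,1\}$ with $\xi_j=\sigma_j|\xi_j|$. Since $\xi_0|\xi_j-\sigma_j\xi_0|\le|\xi_j^2-\xi_0^2|\le g$, every clause satisfies
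$$|1\pm\sigma_a\pm\sigma_b\pm\sigma_c|\le7g/\xi_0^2<1.$$
The left-hand side is an integer, so it vanishes and $\sigma$ is a satisfying assignment.

Concatenate $t$ copies of the network of Lemma A.5. The depth is $m=t(2s+2)$. Put $\zeta=g^2/(392p^2)=\Theta(s^{-4})$. If the instance is satisfiable, Lemma A.5(a), with identity activations at the junctions, gives $\kappa_m\ge1$. Otherwise, Lemma A.5(b) and submultiplicativity give $\kappa_m\le e^{-t\zeta}$.

The weights must still be made rational. Perturbing each of them by at most $\beta\le1$ in norm changes $\kappa_m$ by at most $m3^{m-1}\beta$. Hence $O(m+\log s)$ bits per entry keep this change below $\zeta e^{-m}/10$. The matrix square roots can be computed to that precision in polynomial time by the binomial series, since the spectra involved lie in $[1/2,3/2]$. As $t\zeta\le m$, the two cases remain separated by a ratio of at least
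$$e^{t\zeta}\,\frac{1-\zeta/10}{1+\zeta/10}\ge e^{t\zeta/2}=\exp\big(\Omega(m/s^5)\big).$$

1. Take $t=s^{\lceil6/\delta\rceil}$. The reduction runs in polynomial time and $m^{1-\delta}=o(m/s^5)$. By (F3), a polynomial-time certificate with this loss implies $\mathrm P=\mathrm{NP}$.
2. Take $t=2^{\lceil s^{0.9}\rceil}$. Then $m/(\log m)^6=o(m/s^5)$, and a polynomial-time certificate with this loss decides the instance in time $2^{O(s^{0.9})}$. By (F3), this contradicts ETH. ∎
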